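# Density-ratio state estimation under fast sampling: the set-membership limit and near-minimax filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the state of a dynamical system can be estimated when the noise densities are only known to lie in *density ratio classes*, also called *constant odds-ratio* (COR) models. Accuracy is measured by the worst-case root mean square error. A fixed system takes $N$ small steps over a fixed time interval, with one measurement per step, and all results are asymptotic in $N$.

First, we consider Lipschitz nonlinear systems with a bounded initial state, a Gaussian or exponential-power nominal sensor density, and a fixed sensor imprecision $\epsilon_m>0$. We prove that the problem is asymptotically equivalent to a deterministic set-membership problem. The process noise becomes a bounded disturbance and the sensor reports a set containing the output. In the Gaussian case this set has a diameter of $-\ln(1-\epsilon_m)/\sqrt{2\ln N}$ standard deviations.

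Second, for strongly observable linear systems with Gaussian nominal densities and fixed $\epsilon_m>0$, we obtain the minimax error with its exact constant. It tends to zero, whereas the error of every affine filter, including the Kalman filter, stays bounded away from zero.

Third, for every linear system with Gaussian nominal densities and a precise initial density, one convex program determines the minimax error of any scalar linear function of the state within a factor $\sqrt e+o(1)$. This holds uniformly over all process and sensor imprecision parameters bounded away from one, including zero. The solution of the program gives a filter that attains the bound.

*Keywords:* Density ratio class, minimax filtering, set-membership estimation, dead zone, Kalman filter.

## 1. Introduction

This paper concerns the estimation of the state of a discrete-time system whose noise distributions are only partly known. When they are known exactly, the posterior mean minimises the squared error, and in the linear Gaussian case it is computed by the Kalman filter (KF).

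There are several ways to weaken this requirement. Set-membership estimation replaces distributions with hard bounds [1, 2, 3]. Filters inspired by Huber's contamination model clip large residuals [4]. Relative entropy and Wasserstein neighbourhoods of a Gaussian model lead to modified linear filters [5, 6]. Perturbation theory bounds the distance between a correct and a misspecified filter [7, 8]. Finally, the theory of coherent lower previsions [9] allows one to apply Bayes' rule to a whole set of distributions [10]. Set-membership filtering fits this theory as the case in which only the supports are known [11].

Benavoli and Zaffalon [12] applied this last approach to the COR model [9, 13], which contains the normalised versions of all functions lying between $(1-\epsilon)p_0$ and a nominal density $p_0$. They showed how to compute the resulting set of posterior means and compared their method with the KF in simulations. They also considered whether accumulating measurements can outweigh the imprecision that each measurement brings with it. Their work leaves open how much can be known about the state under this model, and which filter extracts that information.

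The closest results on this question are static. Ma, Verchand, Berrett, Wang and Samworth [14] studied the same band of densities as a model of missing data. They found that a Gaussian mean can be estimated from the extreme observations at the rate $1/\sqrt{\ln N}$. Verchand, Pensia, Haque and Kuditipudi [15] determined the multivariate rate up to constants; see also Diakonikolas, Kane and Pittas [16]. We take from these works the idea that the information is in the tails, and the use of densities that agree outside the tails to prove lower bounds. Their results concern a fixed parameter and independent samples. Here the state moves, its motion is itself imprecise, and the noise densities may depend on the past.

Our results concern a system that takes $N$ small steps in a fixed time, as $N\to\infty$.

First, for Lipschitz systems with an imprecise exponential-power sensor, we show that COR filtering becomes a set-membership problem (Theorems 1 and 2). This happens although the noises are unbounded. The process noise enters through its set of means. The sensor enters through a different quantity, which vanishes for a Gaussian nominal density and does not vanish for a Laplace one.

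Second, we derive the exact asymptotic minimax error for the linear Gaussian model of [12], when it is strongly observable and the sensor imprecision is fixed and positive (Theorem 3). This error tends to zero. In contrast, no affine filter is consistent, and the set of posterior means fails to shrink to a point even for a constant state.

Third, for scalar linear functions of the state in the linear Gaussian model, we drop the observability assumption and let the imprecision parameters vary freely with $N$, bounded away from one (Theorem 4). One convex program then gives the minimax error within an explicit factor that does not depend on the system. The program is a modulus of continuity in the sense of Donoho [17], whose method for white noise we adapt. For small sensor imprecision, the corresponding filter passes its residuals through a dead zone. Thus it ignores small residuals and keeps large ones, which is the reverse of clipping.

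### Notation

The Euclidean norm is $|\cdot|$, and $\|X\|_2=(E|X|^2)^{1/2}$ for a random variable $X$. The standard Gaussian density, in any dimension, is $\phi$, and $\Phi$ is the scalar distribution function. The letters $Z$ and $V$ denote a standard Gaussian scalar and vector.

All imprecision parameters lie in $[0,\bar\epsilon]$ for a fixed $\bar\epsilon<1$, and $N$ is sufficiently large. Constants $K$ and terms $O(\cdot)$, $o(\cdot)$ may depend on the system, the nominal densities, the function to be estimated and $\bar\epsilon$. They do not depend on the particular admissible law. Except in Section 6, they do not depend on the imprecision parameters either. A quantity is *negligible* if it is $O((\ln N)^{-b})$ for every $b$. This property survives square roots and multiplication by powers of $\ln N$.

## 2. Constant odds-ratio model

For a density $p_0$ and $\epsilon\in[0,1)$, put

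$$
\mathcal P_\epsilon(p_0)=\Big\{\frac{q\,p_0}{\int q\,p_0}:\ 1-\epsilon\le q\le1\Big\},\qquad \delta=-\ln(1-\epsilon). \tag{1}
$$

A subscript on $\epsilon$ is inherited by $\delta$. The set (1) is convex. Write $E_0$ for expectation under $p_0$. Every member $p$ satisfies

$$
e^{-\delta}p_0\le p\le e^{\delta}p_0,\qquad
\frac{E_pg_1}{E_pg_2}\le e^{\delta}\frac{E_0g_1}{E_0g_2},\qquad
|E_pg-E_0g|\le\frac{e^\delta-1}{2}E_0|g-E_0g|, \tag{2}
$$

for integrable $g$ and positive integrable $g_1,g_2$. The first two properties are immediate. For the third, subtract $1-\epsilon/2$ from $q$ in $E_0[q\,(g-E_0g)]$.

When $p_0=\phi$, the means of the densities in (1) form the ball centred at zero whose radius $\gamma=\gamma(\epsilon)$ solves

$$
\gamma=\epsilon[\phi(\gamma)+\gamma\Phi(\gamma)]; \tag{3}
$$

see [12, Th. 6]. By (2) and (3), $\epsilon\phi(0)\le\gamma\le(e^\delta-1)/2$.

Let $h=1/N$ and $t_k=kh$. The system is

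$$
\begin{cases}
x_{k+1}=x_k+h\,(f(x_k)+Bw_k), & k=0,\dots,N-1,\\
y_k=c(x_k)+v_k, & k=1,\dots,N,
\end{cases} \tag{4}
$$

where $f:\mathbb R^n\to\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R^m$ are globally Lipschitz. The process noise is multiplied by $h$ because it may have a persistent nonzero mean.

The nominal process density $p_w$ has a finite second moment. The nominal sensor density is

$$
p_v(v)\propto\exp(-\|v\|^\beta/\beta), \tag{5}
$$

where $\beta\ge1$ and $\|\cdot\|$ is any norm on $\mathbb R^m$. The Gaussian density with covariance $R$ corresponds to $\beta=2$ and $\|v\|^2=v^TR^{-1}v$. A change of scale gives

$$
E_0\exp\big((1-\theta)\|v\|^\beta/\beta\big)=\theta^{-m/\beta},\qquad 0<\theta\le1. \tag{6}
$$

A joint law of $x_0,w_0,v_1,w_1,\dots,v_N$ is *admissible* if, given all earlier variables in this list, each $w_k$ has a density in $\mathcal P_{\epsilon_s}(p_w)$ and each $v_k$ has a density in $\mathcal P_{\epsilon_m}(p_v)$. This corresponds to the epistemic irrelevance assumption of [12, Th. 2].

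## 3. Optimality criterion and set-membership estimation

Let $g:\mathbb R^n\to\mathbb R^d$ be Lipschitz. The minimax error is

$$
\mathcal R_N=\inf_{\hat g}\ \sup_{P}\ \big\|\hat g(y_1,\dots,y_N)-g(x_N)\big\|_2, \tag{7}
$$

where $\hat g$ is any measurable function and $P$ is admissible. In Sections 4 and 5 the initial state is an unknown point of a set $\mathcal X_0$, and the supremum includes that point. In Sections 6 and 7 it has a density in a COR set, as in [12].

We now describe the deterministic counterpart of (7). Let $\mathcal U$ be the set of means of $\mathcal P_{\epsilon_s}(p_w)$, which is bounded and convex. A *trajectory* is a solution on $[0,1]$ of

$$
\dot z=f(z)+Bu,\qquad u(t)\in\mathcal U,\qquad z(0)\in\mathcal X_0, \tag{8}
$$

with $u$ measurable. A family $\mathcal F$ of trajectories is *$\Delta$-confusable* if $\|c(z(t))-c(z'(t))\|\le\Delta$ for all $t$ and all $z,z'\in\mathcal F$. Define

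$$
r(\Delta)=\sup_{\mathcal F\ \Delta\text{-confusable}}\operatorname{rad}\{g(z(1)):z\in\mathcal F\}, \tag{9}
$$

where rad denotes the radius of the smallest enclosing Euclidean ball.

Thus $r(\Delta)$ is the smallest error that can be guaranteed when a sensor reports, at each time, a set of diameter at most $\Delta$ containing the output. For $m=1$ it is the usual radius of information for noise bounded by $\Delta/2$ [3]. For $m\ge2$ it can be larger, because a set of diameter $\Delta$ need not fit in a ball of radius $\Delta/2$.

## 4. Properties of the COR model under fast sampling

In this section and the next we assume that

$$
\delta_m\ge1/\ln N,\qquad \emptyset\ne\mathcal X_0\subseteq\{x:|x|\le\ln N\}. \tag{10}
$$

These conditions cover every fixed $\epsilon_m>0$ and every fixed bounded $\mathcal X_0$. Set

$$
\kappa=(\ln N)^{-1/3},\qquad \lambda_N=(\beta\ln N)^{1-1/\beta},\qquad \lambda=(1-\kappa)\lambda_N,\qquad \Delta_N=\frac{\delta_m}{\lambda_N}. \tag{11}
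$$

When $\beta>1$, write $\beta'=\beta/(\beta-1)$, so that $\lambda_N^{\beta'}=\beta\ln N$.

### 4.1. Process noise

The following averaging argument is standard in stochastic approximation [18].

**Lemma 1.** *Under an admissible law, let $u_k\in\mathcal U$ be the conditional mean of $w_k$. Let $z$ be a possibly random trajectory with $z(0)=x_0$, whose input has average $u_k$ on $[t_k,t_{k+1}]$. Then*

$$
E\max_k|x_k-z(t_k)|^2\le K(\ln N)^2/N.
$$

*Proof:* Gronwall's inequality gives $|z|,|\dot z|\le K\ln N$. Hence

$$
x_k-z(t_k)=h\sum_{i<k}[f(x_i)-f(z(t_i))]+hB\sum_{i<k}(w_i-u_i)+O(h\ln N).
$$

The second term is a martingale. By (2) and Doob's inequality, its maximum has second moment at most $K/N$. The discrete Gronwall inequality completes the proof. ■

### 4.2. Measurement noise

For real numbers $a_k$, $k\in I$, define

$$
T(a_k:k\in I)=\frac1{2\lambda}\ln\frac{\sum_{k\in I}e^{\lambda a_k}}{\sum_{k\in I}e^{-\lambda a_k}}. \tag{12}
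$$

This statistic increases with each $a_k$, and adding a constant to all the $a_k$ adds the same constant to $T$. It tends to the mean as $\lambda\to0$ and to the midrange as $\lambda\to\infty$. We take $\lambda$ just below the value at which the sums stop concentrating. That threshold is familiar from Derrida's random energy model [19].

**Lemma 2.** *Let $I$ be a fixed set of at least $N/(\ln N)^5$ indices, and let $\xi\in\mathbb R^m$ have dual norm one. Under every admissible law, outside an event of negligible probability,*

$$
|T(\xi^Tv_k:k\in I)|\le(1+\kappa)\frac{\delta_m}{2\lambda}.
$$

*Proof:* Let $\varphi(s)=E_0e^{s\xi^Tv}$, which is an even function. Put $W_k^\pm=e^{\pm\lambda\xi^Tv_k}$ and denote their conditional means by $\overline W_k^\pm$. By (2),

$$
e^{-\delta_m}\le \overline W_k^+/\overline W_k^-\le e^{\delta_m},\qquad \overline W_k^\pm\ge e^{-\delta_m}\varphi(\lambda).
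$$

Let $\eta=\kappa\delta_m/3$. If both sums $\sum_IW_k^\pm$ are within relative error $\eta$ of $\sum_I\overline W_k^\pm$, then

$$
2\lambda|T|\le\delta_m+\ln\frac{1+\eta}{1-\eta}\le(1+\kappa)\delta_m.
$$

For martingale differences $X_k$ and $1\le s\le2$, the von Bahr–Esseen inequality [20] states that $E|\sum X_k|^s\le2\sum E|X_k|^s$. Apply it with $s=1+\kappa$, together with Markov's inequality. The probability of a larger relative error is at most

$$
K\eta^{-2}|I|^{-\kappa}\,\frac{\varphi((1+\kappa)\lambda)}{\varphi(\lambda)^{1+\kappa}}. \tag{13}
$$

If $\beta=1$, then $\varphi(\lambda)\ge1$, and (6) gives $\varphi(1-\kappa^2)\le\kappa^{-2m}$. Since $N^{-\kappa}$ is negligible, so is (13).

If $\beta>1$, we claim that $\ln\varphi(s)=s^{\beta'}/\beta'+O(\ln s)$ as $s\to\infty$, uniformly in $\xi$. For the upper bound, use Young's inequality in the form

$$
s\|v\|\le(1-\theta)\|v\|^\beta/\beta+(1-\theta)^{1-\beta'}s^{\beta'}/\beta',
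$$

and then (6) with $\theta=s^{-\beta'}$. For the lower bound, choose $a$ with $\|a\|=\xi^Ta=1$. On the ball of radius $1/s$ around $s^{\beta'-1}a$, one has $s\xi^Tv-\|v\|^\beta/\beta\ge s^{\beta'}/\beta'-K$. Integrating over this ball proves the claim.

The logarithm of the last factor in (13) is therefore

$$
\frac\beta{\beta'}(1-\kappa)^{\beta'}\big[(1+\kappa)^{\beta'}-1-\kappa\big]\ln N+O(\ln\ln N)
=\Big(\kappa-\frac{\beta'}2\kappa^2\Big)\ln N+O(\ln\ln N).
$$

Thus (13) is at most $\exp\big(-\tfrac12(\ln N)^{1/3}+O(\ln\ln N)\big)$, which is negligible. ■

The next lemma is the converse. All outputs in a set of slightly smaller diameter can produce almost the same observation.

**Lemma 3.** *Let $S\subset\mathbb R^m$ be nonempty, with diameter at most $\Delta=(1-\kappa)\Delta_N$ in the norm $\|\cdot\|$. Put $\underline p(y)=\inf_{s\in S}p_v(y-s)$, and define the densities*

$$
\pi_S\propto\underline p,\qquad \pi_{S,s}\propto\max\{\underline p,\ e^{-\delta_m}p_v(\cdot-s)\},\quad s\in S.
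$$

*Then $\pi_{S,s}\in\mathcal P_{\epsilon_m}(p_v(\cdot-s))$, and its total variation distance from $\pi_S$ is at most $K(\ln N)^mN^{-1-\kappa}$.*

*Proof:* Membership follows from $\underline p\le p_v(\cdot-s)$. With $v=y-s$, the mean value theorem gives

$$
\underline p(y)\ge p_v(v)\exp\big(-\Delta(\|v\|+\Delta)^{\beta-1}\big).
$$

Hence the two unnormalised densities agree unless $(\|v\|+\Delta)^{\beta-1}>\lambda_N/(1-\kappa)$. For $\beta=1$ this never happens. For $\beta>1$ it means that

$$
(\|v\|+\Delta)^\beta>(1-\kappa)^{-\beta'}\beta\ln N.
$$

Since $\beta'>1$ and $\Delta/(\ln N)^{1/\beta}=O(1/\ln N)=o(\kappa)$, this implies $\|v\|^\beta/\beta>(1+\kappa)\ln N$. By (6) with $\theta=1/\ln N$, the nominal probability of that event is at most $K(\ln N)^mN^{-1-\kappa}$.

Finally, if $0\le p_1\le p_2$, their normalised versions are within total variation distance $\int(p_2-p_1)/\int p_2$. Here $\int p_2\ge e^{-\delta_m}$, and $p_2=e^{-\delta_m}p_v(\cdot-s)$ wherever $p_2\ne p_1$. ■

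## 5. The set-membership limit

The first part of the following theorem turns COR measurements into a set-valued sensor. The second shows that they contain essentially no further information.

**Theorem 1.** *Consider the system (4)–(5) under (10).*

*(a) One can compute from the observations sets $S(t)$, $0\le t\le1$, of diameter at most $(1+5\kappa)\Delta_N$, with the following property. Under every admissible law, outside an event of negligible probability, there is a trajectory $z$ such that*

$$
|x_k-z(t_k)|\le N^{-1/3},\qquad c(x_k)\in S(t_k),\qquad c(z(t))\in S(t)
$$

*for all $k$ and $t$.*

*(b) Let $\mathcal F$ be $(1-2\kappa)\Delta_N$-confusable. There is a single law $\Pi$ on observation sequences with the following property. For each $z\in\mathcal F$ there is an admissible law $P_z$, with $x_0=z(0)$, under which $E\max_k|x_k-z(t_k)|^2$ is negligible and the law of the observations is at negligible total variation distance from $\Pi$. The bounds are uniform in $\mathcal F$ and $z$.*

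*Proof:* (a) Divide $[0,1]$ into $\lceil(\ln N)^4\rceil$ equal intervals, and let $I_j$ contain the measurement indices of the $j$th interval. Let $\Xi$ be a $\kappa$-net of the dual unit sphere with at most $(3/\kappa)^m$ points. Then $\max_{\xi\in\Xi}\xi^Ta\ge(1-\kappa)\|a\|$ for all $a$.

Let $T_j(\xi)$ be $T(\xi^Ty_k:k\in I_j)$, rounded to a multiple of $1/N$. For $t$ in the $j$th interval, put

$$
S(t)=\Big\{s:\ |\xi^Ts-T_j(\xi)|\le(1+2\kappa)\frac{\delta_m}{2\lambda}\ \text{ for all }\xi\in\Xi\Big\}. \tag{14}
$$

Its diameter is at most $(1+2\kappa)(1-\kappa)^{-2}\Delta_N\le(1+5\kappa)\Delta_N$.

Let $z$ be the trajectory of Lemma 1 with piecewise constant input. Outside an event of negligible probability, $\max_k|x_k-z(t_k)|\le N^{-1/3}$ and the bound of Lemma 2 holds for all $j$ and $\xi$. The values of $c(x_k)$ and $c(z(t))$ within one interval then differ by at most $K(\ln N)^{-3}$, which is $o(\kappa\delta_m/\lambda)$. If $s$ is any of these values, the monotonicity and translation properties of (12) give

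$$
|T_j(\xi)-\xi^Ts|\le|T(\xi^Tv_k:k\in I_j)|+o(\kappa\delta_m/\lambda).
$$

Hence $s$ belongs to the set (14).

(b) Let $S_k$ consist of the points within distance $\kappa\Delta_N/2$ of $\{c(z(t_k)):z\in\mathcal F\}$. Its diameter is at most $(1-\kappa)\Delta_N$. Let $\Pi$ have density $\prod_k\pi_{S_k}$.

Fix $z\in\mathcal F$. The average of its input on $[t_k,t_{k+1}]$ lies in $\mathcal U$, by convexity. Under $P_z$, take independent process noises with these means and with densities in $\mathcal P_{\epsilon_s}(p_w)$. Given the states, draw the $y_k$ independently, from $\pi_{S_k,c(x_k)}$ if $c(x_k)\in S_k$ and from the nominal density otherwise. This law is admissible.

Lemma 1 gives the bound on the states. It also shows that $c(x_k)\in S_k$ for all $k$, outside an event of negligible probability. For such state sequences, Lemma 3 puts the conditional law of the observations within $K(\ln N)^mN^{-\kappa}$ of $\Pi$. This is negligible. ■

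The computation of (14) needs only two running sums for each direction. Combining it with a set-membership estimator gives the minimax error.

**Theorem 2.** *Consider the system (4)–(5) under (10). There is a negligible sequence $\nu_N$ such that*

$$
r\big((1-2\kappa)\Delta_N\big)-\nu_N\ \le\ \mathcal R_N\ \le\ r\big((1+5\kappa)\Delta_N\big)+\nu_N. \tag{15}
$$

*The upper bound is attained by the centre of the smallest ball containing $g(z(1))$ for all trajectories $z$ that satisfy $c(z(t))\in S(t)$ at all times. If there is no such trajectory, the estimate is zero.*

*Proof:* The estimator is measurable because the rounded statistics take countably many values. It is $O(\ln N)$, as is $g(z(1))$ for every trajectory.

The trajectories consistent with $S$ form a $(1+5\kappa)\Delta_N$-confusable family. Outside an event of negligible probability, this family contains the trajectory $z$ constructed in Theorem 1(a). Moreover, $\|g(x_N)-g(z(1))\|_2$ is negligible by Lemma 1. This proves the upper bound.

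For the lower bound, take a finite $(1-2\kappa)\Delta_N$-confusable family $\{z_i\}$ and probabilities $\theta_i$. Put $g_i=g(z_i(1))$. Given any estimator $\hat g$, let $\tilde g$ be its projection onto the convex hull of the $g_i$. Then $|\tilde g-g_i|\le|\hat g-g_i|$ and $|\tilde g-g_i|\le K\ln N$. By Theorem 1(b),

$$
E_{P_{z_i}}|\hat g-g(x_N)|^2\ge E_\Pi|\tilde g-g_i|^2-\nu_N'
$$

for a negligible $\nu_N'$ that does not depend on the family. Consequently,

$$
\sum_i\theta_iE_{P_{z_i}}|\hat g-g(x_N)|^2\ \ge\ \min_a\sum_i\theta_i|a-g_i|^2-\nu_N'. \tag{16}
$$

The centre of the smallest ball containing a compact set is a convex combination of points of the set on the boundary of that ball. Therefore the squared radius of a bounded set is the supremum of the variances of finitely supported probabilities on it. Taking the supremum in (16) completes the proof. ■

The tails of the nominal density decide whether the imprecision can be overcome. For $\beta>1$ the diameter $\Delta_N$ tends to zero. For $\beta=1$ it equals $\delta_m$ at every sampling rate.

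## 6. Exact constants in the linear Gaussian case

From now on $f(x)=Ax$, $c(x)=Cx$, and the nominal densities of $x_0$, $w_k$ and $v_k$ are nondegenerate Gaussians. After linear changes of coordinates and subtraction of the nominal mean response, we may take all three to be $\phi$. The initial state has a density in $\mathcal P_{\epsilon_0}(\phi)$. This is the model of [12, Sec. 10], with transition matrix $I+hA$ and process covariance $h^2BB^T$. Now

$$
\lambda_N=\sqrt{2\ln N},\qquad \Delta_N=\frac{\delta_m}{\sqrt{2\ln N}},\qquad \mathcal U=\{u:|u|\le\gamma_s\},\quad\gamma_s=\gamma(\epsilon_s).
$$

By (2), for each fixed $j$ the $L^j$ norms of $x_k$ and $x_k-x_i$ are $O(1)$ and $O(|k-i|/N)$, respectively, under every admissible law.

The system is *strongly observable* if $\dot z=Az+Bu$ and $Cz\equiv0$ on $[0,1]$, with $u$ bounded and measurable, imply $z\equiv0$. Let $r_\infty$ denote the radius (9) for $\mathcal X_0=\mathbb R^n$.

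**Theorem 3.** *Let the linear Gaussian system be strongly observable, let $g(x)=Gx$ with $G\ne0$, and fix $\epsilon_0,\epsilon_s\ge0$ and $\epsilon_m>0$. Then*

$$
\mathcal R_N=(1+o(1))\,r_\infty(\Delta_N)\longrightarrow0.
$$

*If $G=\ell^T$ is a row vector, then*

$$
r_\infty(\Delta)=\sup\{\ell^Tz(1):\ \dot z=Az+Bu,\ |u(t)|\le\gamma_s,\ |Cz(t)|\le\Delta/2\}. \tag{17}
$$

*Proof:* We first show that the uniform distance between two $\Delta$-confusable trajectories tends to zero with $\Delta$. Otherwise, take a sequence of differences whose uniform norms stay bounded away from zero, and divide each by its norm. The resulting solutions have bounded inputs and outputs tending to zero. The Arzelà–Ascoli theorem and weak compactness of the inputs give a limit of norm one with zero output. This contradicts strong observability. In particular, $r_\infty(\Delta)\to0$.

Scaling a family shows that $r_\infty(\theta\Delta)\ge\theta r_\infty(\Delta)$ for $0<\theta<1$. A pair $\{0,e^{At}a\}$ with $Ge^Aa\ne0$ shows that $r_\infty(\Delta)\ge\Delta/K$. Thus factors $1+O(\kappa)$ in the argument, and negligible additive terms, change $r_\infty(\Delta_N)$ only by a factor $1+o(1)$.

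For the upper bound, use the estimator of Theorem 2 with $\mathcal X_0=\{|x|\le\ln N\}$ and condition on $x_0$. The event $|x_0|>\ln N$ contributes a negligible amount to the risk.

For the lower bound, choose a finite $(1-2\kappa)\Delta_N$-confusable family and weights for which the variance in (16) is $(1-o(1))r_\infty(\Delta_N)^2$. Adding a common free response $e^{At}a$ changes neither confusability nor this variance. We may therefore assume $z_1(0)=0$, and then $\max_i|z_i(0)|\le\eta_N$ with $\eta_N\to0$.

Define an admissible law $P_i$ as follows. Draw $x_0$ from $\phi$ and put $a=x_0-z_i(0)$. If $|a|\le\frac12\ln N$, continue with the law that Theorem 1(b) assigns to the member $z_i+e^{At}a$ of the translated family. Otherwise use nominal noises.

Under each $P_i$, the density of $a$ is at least $\inf_{|b|\le\eta_N}\phi(a+b)$. The integral of this function over $|a|\le\frac12\ln N$ tends to one. Integrating (16) against it gives the lower bound.

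Finally, the radius of a set of real numbers is half its diameter. If $z,z'$ are $\Delta$-confusable, then $(z-z')/2$ is feasible in (17). Conversely, a feasible $z$ gives the confusable pair $\{z,-z\}$. This proves (17). ■

**Example 1.** Suppose that $B$ has full row rank, $C$ is invertible, $G=C$, and $\epsilon_s,\epsilon_m>0$. Jung's theorem [21] states that a set of diameter $\Delta$ in $\mathbb R^n$ has radius at most $\Delta\sqrt{n/(2n+2)}$, with equality for a regular simplex. For small $\Delta$, inputs of size $O(\Delta)$ hold the outputs at the vertices of such a simplex. Hence

$$
\mathcal R_N^2\sim\frac{n}{4(n+1)}\,\frac{\delta_m^2}{\ln N}.
$$

For $n\ge2$ this exceeds $(\Delta_N/2)^2$, the squared error for a single coordinate of the output. Thus no ellipsoidal noise bound reproduces both errors.

**Example 2.** Let $\dot z_1=z_2$ and $\dot z_2=u$, with the position $z_1$ measured and the velocity $z_2$ to be estimated. Let $\epsilon_s,\epsilon_m>0$. Landau's argument for bounding a derivative applies to (17): Taylor's formula gives $z_2(1)\le\Delta/\tau+\gamma_s\tau/2$ for $0<\tau\le1$.

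For small $\Delta$, take $\tau=\sqrt{2\Delta/\gamma_s}$. Equality holds for the trajectory that rests at $-\Delta/2$ until time $1-\tau$ and then accelerates at the rate $\gamma_s$. Hence

$$
\mathcal R_N^2\sim\gamma_s\,\delta_m\sqrt{2/\ln N}.
$$

### 6.1. Comparison with the Kalman filter and the set of posterior means

**Proposition 1.** *In the linear Gaussian system, let $g(x)=Gx$ with $G\ne0$, and fix $\epsilon_m>0$. The worst-case error of every affine function of the observations is bounded below by a positive constant independent of $N$.*

*Proof:* Choose a fixed small vector $a$ with $Ge^Aa\ne0$ such that $z_k=(I+hA)^ka$ satisfies $|Cz_k|\le\gamma(\epsilon_m)$ for all $k\le N$. Consider the two admissible laws with nominal $x_0$ and $w_k$, and with independent $v_k$ of means $\pm Cz_k$.

Let $F$ be the matrix multiplying $x_0$ in the error of an affine estimator. The mean errors under the two laws differ by $2(Fa+Gz_N)$. Under either law the total variance is at least $|Fa|^2/|a|^2$. Hence the larger mean square error is at least

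$$
|Fa+Gz_N|^2+\frac{|Fa|^2}{|a|^2}\ge\frac{|Gz_N|^2}{1+|a|^2}.
$$

Since $Gz_N\to Ge^Aa$, the claim follows. ■

The set of posterior means need not shrink to a point either. Take a constant scalar state with $C=1$. By [12, Eq. (47) and Th. 6], this set is an interval of half-length $\gamma(\epsilon')/\sqrt{N+1}$, where $\delta'=\delta_0+2N\delta_m$. Equation (3) can be written as

$$
\gamma=(e^{\delta}-1)\,E(Z-\gamma)^+,
$$

so $\gamma^2\sim2\delta$ as $\delta\to\infty$. The half-length therefore tends to $2\sqrt{\delta_m}$, although $\mathcal R_N\to0$.

The two facts are compatible. The set of posterior means includes the answer of every admissible law, even a law tailored to the observed sequence. In (7) the law is fixed before the data are drawn.

## 7. Near-minimax filtering at all levels of imprecision

Theorem 3 does not cover a precise sensor, which is the case simulated in [12], nor the transition to the KF. We now treat all these cases together, for $g(x)=\ell^Tx$ with $\ell\ne0$.

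Define the dead-zone function and two of its Gaussian moments by

$$
\psi(t)=\operatorname{sign}(t)\,(|t|-\delta_m/2)^+,\qquad H(\sigma)=E\,\psi(\sigma^TV)^2,\qquad L(\sigma)=E\,|\psi(\sigma^TV)|.
$$

For an initial value $z_0$ and unconstrained inputs $u_0,\dots,u_{N-1}$, put

$$
z_{k+1}=z_k+h(Az_k+Bu_k),\qquad\sigma_k=Cz_k.
$$

Consider the convex program

$$
\omega_N=\max\Big\{\ell^Tz_N:\ |z_0|^2+\sum_{k=0}^{N-1}\big[(|u_k|-\gamma_s)^+\big]^2+\sum_{k=1}^NH(\sigma_k)\le1\Big\}. \tag{18}
$$

Without imprecision, the constraint is the quadratic form of the posterior precision. In that case $\omega_N$ is exactly the standard deviation of the KF error.

**Theorem 4.** *For every linear Gaussian system as in Section 6, with no observability assumption, and for $g(x)=\ell^Tx$,*

$$
\big(e^{-1/2}-o(1)\big)\,\omega_N\ \le\ \mathcal R_N\ \le\ \big((1-\epsilon_0)^{-1/2}+o(1)\big)\,\omega_N, \tag{19}
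$$

*uniformly over $\epsilon_0,\epsilon_s,\epsilon_m\in[0,\bar\epsilon]$. The lower bound holds even if the initial state and all the noises are required to be independent.*

The proof occupies Sections 7.1–7.3. By (2), changing the initial density multiplies a mean square error by at most $(1-\epsilon_0)^{-1}$. The nominal initial density is always allowed. It therefore suffices to treat $\epsilon_0=0$.

### 7.1. Properties of the convex program

Write $u_k=b_k+a_k$, where $b_k$ is the projection of $u_k$ onto $\mathcal U$. Thus $|a_k|=(|u_k|-\gamma_s)^+$. Put $\Gamma=e^{\delta_s}$ and $M=\lceil N^{3/5}\rceil$, and define

$$
\underline D=|z_0|^2+\Gamma^{-1}\sum_k|a_k|^2+\sum_{k>M}H(\sigma_k),\qquad
\overline D=|z_0|^2+\Gamma\sum_k|a_k|^2+\sum_{k\ge1}H(\sigma_k).
$$

Both are convex, continuously differentiable and coercive functions of $(z_0,u)$, and both vanish at zero. Let $\overline\omega$ and $\underline\omega$ be the maxima of $\ell^Tz_N$ under $\underline D\le1$ and $\overline D\le1$, respectively. Then $\underline\omega\le\omega_N\le\overline\omega$.

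**Lemma 4.** *If $\underline D\le1$, then $\max_kH(\sigma_k)\le KN^{-2/3}$ and $\max_k|\sigma_k|=o(1)$. Moreover, $\underline\omega\ge N^{-1/2}/K$ and $\overline\omega=(1+o(1))\underline\omega$.*

*Proof:* The constraint bounds $z_0$ and every $u_k$, so $|\sigma_k-\sigma_i|\le K|k-i|/N$. Among the $\lceil N^{2/3}\rceil$ indices $i>M$ nearest to $k$, one has $H(\sigma_i)\le N^{-2/3}$. The function $\sqrt H$ is 1-Lipschitz, which gives the first bound. The second follows from $H(\sigma)\ge E[(|\sigma||Z|-\bar\delta/2)^+]^2$, where $\bar\delta=-\ln(1-\bar\epsilon)$.

Since $H(\sigma)\le|\sigma|^2$, zero inputs and a suitable $z_0$ of order $N^{-1/2}$ give the lower bound on $\underline\omega$.

Now take a maximiser for $\overline\omega$. Restoring the first $M$ sensor terms adds $O(MN^{-2/3})=o(1)$ to the constraint. If $\epsilon_s\le N^{-1/8}$, then $\Gamma=1+o(1)$ and $\overline D\le1+o(1)$. Multiplication by a factor $1-o(1)$ makes the point feasible for $\underline\omega$.

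Otherwise $\gamma_s\ge\phi(0)N^{-1/8}$. Replace the $a_k$ by their averages over consecutive blocks whose lengths are of order $\sqrt N$. By the Cauchy–Schwarz inequality, these averages are $O(N^{-1/4})=o(\gamma_s)$, and the partial sums of the inputs change by $O(N^{1/4})$. Hence all states change by $O(N^{-3/4})$.

The sum of the sensor terms then changes by $o(1)$, and the objective by $o(\underline\omega)$. The new inputs have norm at most $(1+o(1))\gamma_s$. After multiplication by a factor $1-o(1)$ they lie in $\mathcal U$, and $\overline D\le1$. ■

We also need a fact about Gaussian overshoots. For $\sigma\ne0$ let $\rho=\delta_m/(2|\sigma|)$. Reweight the law of $Z$ by $|\psi(|\sigma|Z)|^j$, where $j\in\{1,2\}$. Then

$$
|Z|=\rho+Y,\qquad Y\text{ has density proportional to } y^je^{-\rho y-y^2/2}\text{ on }y>0. \tag{20}
$$

The factor $e^{-\rho y}$ is decreasing, so $Y$ is stochastically smaller than it is for $\rho=0$. In particular its exponential moments are bounded uniformly in $\rho$, and $EY\le2$ when $j=1$.

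### 7.2. The filter

Take a maximiser for $\overline\omega$. It satisfies $\underline D=1$. Define

$$
\alpha_k=\tfrac12\nabla H(\sigma_k)=E[\psi(\sigma_k^TV)V]=\sigma_k\,P(|\sigma_k^TV|>\delta_m/2),
$$

where the last equality is Gaussian integration by parts. The Lagrange condition gives a number $\mu>0$ such that, identically in $x_0,w_0,\dots,w_{N-1}$,

$$
\ell^Tx_N=\mu\Big[z_0^Tx_0+\Gamma^{-1}\sum_ka_k^Tw_k+\sum_{k>M}\alpha_k^TCx_k\Big]. \tag{21}
$$

Evaluate this identity at $(z_0,u)$. Since $a_k^Tu_k=|a_k|^2+\gamma_s|a_k|$ and $t\psi(t)=\psi(t)^2+\frac{\delta_m}2|\psi(t)|$, we obtain

$$
\overline\omega=\mu\Big[1+\Gamma^{-1}\gamma_s\sum_k|a_k|+\frac{\delta_m}2\sum_{k>M}L(\sigma_k)\Big]. \tag{22}
$$

The three terms will bound the random error, the process bias and the sensor bias, respectively.

The filter estimates only the last sum in (21). Among the other terms, $z_0^Tx_0$ is centred and has variance $|z_0|^2$. The term $\Gamma^{-1}a_k^Tw_k$ has conditional mean at most $\Gamma^{-1}\gamma_s|a_k|$ in absolute value. By (2), its conditional variance is at most $\Gamma^{-1}|a_k|^2$.

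Call $k>M$ *active* if $|\sigma_k|>\Delta_N/2$. For the other indices $k>M$ we have $|\alpha_k|\le|\sigma_k|e^{-\lambda_N^2/2}=o(1/N)$. Omitting them from (21) costs $o(\mu)$ in root mean square. For an active index, $\rho\le\lambda_N$ in (20), and so

$$
|\alpha_k|=E\big[|\psi(|\sigma_k|Z)|\,|Z|\big]\le(\lambda_N+2)L(\sigma_k). \tag{23}
$$

**Case 1: $\delta_m\ge1/\ln N$.** Let $\hat s_k$ be the midpoint of the interval $\{\sigma_k^Ts/|\sigma_k|:s\in S(t_k)\}$, with $S$ as in (14). Replace it by zero if the interval is empty or if $|\hat s_k|>(\ln N)^2$. Use the estimate

$$
\hat g=\mu\sum_{k\text{ active}}|\alpha_k|\,\hat s_k.
$$

By Theorem 1(a), conditionally on $x_0$, and by the moment bounds on the states, $\hat s_k$ estimates $\sigma_k^TCx_k/|\sigma_k|$ with root mean square error at most $(1+o(1))\Delta_N/2$.

By (23), these errors contribute at most $(1+o(1))\mu\frac{\delta_m}2\sum_{k>M} L(\sigma_k)$ in total. The martingale part of the initial and process terms has variance at most $\mu^2\underline D=\mu^2$. Comparison with (22) gives $\|\hat g-\ell^Tx_N\|_2\le(1+o(1))\overline\omega$.

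**Case 2: $\delta_m<1/\ln N$.** Let $\bar y_k$ be the average of $y_{k-M},\dots,y_{k-1}$. Use the *dead-zone filter*

$$
\hat g=\mu\sum_{k\text{ active}}\Big[\alpha_k^T\bar y_k+\psi\big(\sigma_k^T(y_k-\bar y_k)\big)\Big]. \tag{24}
$$

Put $d_k=Cx_k-\bar y_k$, which is determined before $v_k$ is drawn. The $k$th bracket in (24) differs from $\alpha_k^TCx_k$ by

$$
X_k=\psi\big(\sigma_k^T(v_k+d_k)\big)-\alpha_k^Td_k.
$$

The vector $d_k$ has three parts. The motion of the state contributes $O(M/N)$ in every $L^j$ norm. The conditional means of the noises contribute at most $\gamma(\epsilon_m)\le\delta_m$. The remaining martingale average is $O(M^{-1/2})$ in every $L^j$ norm, by Burkholder's inequality. Therefore the event

$$
\mathcal E_k=\{|d_k|\le\delta_m+N^{-1/4}\}
$$

fails with probability $O(N^{-b})$ for every $b$. Since $|X_k|\le|\sigma_k|(|v_k|+2|d_k|)$, replacing each $X_k$ by $X_k1_{\mathcal E_k}$ changes their sum by $o(1)$ in root mean square.

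Work on $\mathcal E_k$, conditionally on the past. Put

$$
t=\sigma_k^Td_k/|\sigma_k|,\qquad \psi_k(s)=\psi(|\sigma_k|s),\qquad \tau=\lambda_N(\delta_m+N^{-1/4})=o(1).
$$

In the notation of (20), $|tZ|\le\tau(1+Y)$. Shifting $Z$ by $t$ multiplies its density by $e^{tZ-t^2/2}$. It follows that

$$
E|\psi_k(Z+t)|\le(1+o(1))L(\sigma_k),\qquad E\,\psi_k(Z+t)^2\le(1+o(1))H(\sigma_k). \tag{25}
$$

The function $\psi_k$ is odd, and $|e^{-t^2/2}\sinh s-s|\le|s|^3e^{|s|}+t^2|s|$. Hence (20) also gives

$$
\big|E\psi_k(Z+t)-\alpha_k^Td_k\big|
=\big|E\big[\psi_k(Z)\big(e^{-t^2/2}\sinh(tZ)-tZ\big)\big]\big|\le K\tau^3L(\sigma_k). \tag{26}
$$

By (23) and (26), $|E\psi_k(Z+t)|=o(1)L(\sigma_k)$.

We now pass from the nominal density to the actual conditional density of $v_k$, using (2). By (25), the conditional variance of $X_k$ is at most $(1+o(1))H(\sigma_k)$. By (25) and (26), its conditional mean is at most

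$$
\Big[(1+o(1))\frac{\delta_m}2+K\tau^3\Big]L(\sigma_k)
$$

in absolute value. Here $\tau^3\le o(1)(\delta_m+N^{-1/2})$, and $\sum_{k>M} L(\sigma_k)\le\sqrt N$ by the Cauchy–Schwarz inequality. The absolute conditional means therefore sum to at most

$$
(1+o(1))\frac{\delta_m}2\sum_{k>M}L(\sigma_k)+o(1).
$$

The centred initial, process and sensor terms are martingale differences for one filtration. Their variances sum to at most $(1+o(1))\underline D=1+o(1)$. Comparison with (22) again gives $\|\hat g-\ell^Tx_N\|_2\le(1+o(1))\overline\omega$.

In both cases, Lemma 4 yields the upper bound in (19).

### 7.3. The lower bound

Now take a maximiser for $\underline\omega$. We construct two admissible laws that follow $z$ and $-z$ and are hard to distinguish.

Under $P_+$ all noises and the initial state are independent, and $x_0$ has density $\phi$. Each $w_k$ has a density in $\mathcal P_{\epsilon_s}(\phi)$ with mean $b_k$. By (2), its covariance satisfies $\Sigma_k\succeq\Gamma^{-1}I$. The vector $v_k+\sigma_k$ has density

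$$
\pi_k(y)\propto\phi(y)\exp\max\{-|\sigma_k^Ty|,\ \sigma_k^Ty-\delta_m\}. \tag{27}
$$

The right side divided by $\phi(y)e^{\sigma_k^Ty}$ lies in $[e^{-\delta_m},1]$, so $P_+$ is admissible. Let $P_-$ be its image under a change of sign of all variables.

*Gaussian process noise.* Let $\widetilde P_\pm$ be the same laws with each $w_k$ replaced by a Gaussian vector having the same mean and covariance. Under $\widetilde P_\pm$, consider the variables

$$
x_0\mp z_0,\qquad w_k\mp u_k,\qquad v_k\pm\sigma_k. \tag{28}
$$

The observations are the same function of (28) for both signs, and so is $\ell^Tx_N\mp\underline\omega$. The error of any estimator therefore has the form $F\mp\underline\omega$, for a single function $F$ of (28).

Let $p_\pm$ be the two joint densities of (28), and let $\mathcal A=\int\sqrt{p_+p_-}$ be their Hellinger affinity. It is a product over the independent components. The Gaussian components contribute

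$$
\exp\Big(-\tfrac12|z_0|^2-\tfrac12\sum_ka_k^T\Sigma_k^{-1}a_k\Big)\ge\exp\Big(-\tfrac12|z_0|^2-\tfrac\Gamma2\sum_k|a_k|^2\Big).
$$

The $k$th sensor component contributes the affinity $\mathcal A_k$ of $\pi_k(y)$ and $\pi_k(-y)$. The normalising constant in (27) is at least $1-|\sigma_k|$. With $U=|\psi(\sigma_k^TV)|$, we obtain

$$
1-\mathcal A_k\le\frac{E\big[e^{-|\sigma_k^TV|}(e^U-1)^2\big]}{2(1-|\sigma_k|)}
\le\frac{E[U^2e^U]}{2(1-|\sigma_k|)}\le\big(\tfrac12+o(1)\big)H(\sigma_k).
$$

The last step uses (20), in which $U=|\sigma_k|Y$, and Lemma 4. As $\max_kH(\sigma_k)\to0$ and $\overline D\le1$, it follows that $\mathcal A\ge e^{-1/2}-o(1)$.

Let $\bar F$ be $F$ clipped to $[-\underline\omega,\underline\omega]$. Pointwise minimisation and the Cauchy–Schwarz inequality give

$$
\frac12\int\big[(\bar F-\underline\omega)^2p_++(\bar F+\underline\omega)^2p_-\big]
\ge\underline\omega^2\int\frac{2p_+p_-}{p_++p_-}\ge\underline\omega^2\mathcal A^2.
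$$

Thus, under at least one of $\widetilde P_\pm$,

$$
\big\|\min\{|\hat g-\ell^Tx_N|,\,2\underline\omega\}\big\|_2\ge\big(e^{-1/2}-o(1)\big)\underline\omega. \tag{29}
$$

*Return to admissible laws.* Fix that sign, and mark the variables under $\widetilde P_\pm$ with a tilde. Divide the process noises into consecutive blocks whose lengths are of order $\sqrt N$.

The quadratic Wasserstein distance between a block sum and its Gaussian counterpart is $o(N^{1/4})$, uniformly. Indeed, along any sequence of blocks, pass to a subsequence on which the average covariance converges. The fourth moments are uniformly bounded, so Lyapunov's central limit theorem applies to the centred and normalised sums. Together with convergence of second moments, it gives convergence in that distance.

Couple the block sums optimally, independently across blocks, and draw the summands from their conditional laws. The differences of the block sums are independent and centred. An incomplete block contributes $O(\sqrt N)$ to the second moment. Hence

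$$
\max_kE\Big|\sum_{i<k}(w_i-\tilde w_i)\Big|^2=o(N).
$$

With a common initial state, Gronwall's inequality gives $\max_k\|x_k-\tilde x_k\|_2=o(N^{-1/2})$.

Since $|\nabla\ln\pi_k(y)|\le|y|+|\sigma_k|$ almost everywhere, the densities (27) have uniformly bounded Fisher information. The squared Hellinger distance between two translates is therefore at most $K$ times the squared shift. Given both state sequences, the two observation laws are thus within total variation distance

$$
K\Big(\sum_k|x_k-\tilde x_k|^2\Big)^{1/2},
$$

whose expectation is $o(1)$. The observations can consequently be coupled to agree with probability $1-o(1)$.

In passing from $\widetilde P_\pm$ to $P_\pm$, the left side of (29) changes by at most $o(\underline\omega)+o(N^{-1/2})$. Lemma 4 now gives the lower bound in (19), and Theorem 4 is proved. ■

### 7.4. Example

Consider a scalar random walk, with $A=0$ and $B=C=\ell=1$. Uniformly over the imprecision parameters, and up to constants depending only on $\bar\epsilon$,

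$$
\mathcal R_N\asymp\frac1{\sqrt N}+\Big(\frac{\epsilon_s}N\Big)^{1/3}
+\frac{\epsilon_m}{\sqrt{\ln\big(e+N\epsilon_m^2\min\{1,\epsilon_m/\epsilon_s\}\big)}}, \tag{30}
$$

where the minimum is read as one if $\epsilon_s=0$.

To verify this, suppose that a feasible point of (18) has $z_N=a\ge4N^{-1/2}$. Then $|z_N-z_k|\le\gamma_s(1-t_k)+N^{-1/2}$, and so

$$
N\min\{1,a/(4\gamma_s)\}\,H(a/2)\le1.
$$

Conversely, the path $z_k=(a-\gamma_s(1-t_k))^+$ is feasible whenever

$$
a^2+\big(1+N\min\{1,a/\gamma_s\}\big)H(a)\le1.
$$

Direct integration gives $K^{-1}a^2e^{-\delta_m^2/(4a^2)}\le H(a)\le a^2e^{-\delta_m^2/(8a^2)}$. Solving the two inequalities for $a$, with $\gamma_s\asymp\epsilon_s$ and $\delta_m\asymp\epsilon_m$, gives (30).

The first term in (30) is the Kalman error. The second is the cost of an unknown drift, and the third is the cost of sensor imprecision. The two kinds of imprecision interact inside the logarithm, because a faster drift leaves fewer measurements from which to read the tails.

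## 8. Conclusions

Under fast sampling, a Lipschitz system with COR noises and a fixed positive sensor imprecision poses essentially a set-membership problem. The disturbance set is the set of means of the process noise, and the sensor resolution is set by the tails of the nominal density (5). For strongly observable linear Gaussian systems this gives the exact asymptotic minimax error, which vanishes although no affine filter is consistent. For scalar linear functions of the state of any linear Gaussian system, the program (18) describes the whole passage from the KF to this limit, within the factors in (19).

The results have clear limits. They concern a fixed system on a fixed time interval, and the convergence in Theorems 1–3 is logarithmically slow. The filters also rely on the COR bounds far into the tails, up to about $\sqrt{2\ln N}$ standard deviations in the Gaussian case. They give no protection against outliers that violate those bounds.

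Three questions remain open. The first is the exact constant in the intermediate regimes of Theorem 4. The second is the steady-state error on an infinite horizon. The third is the sharp sensor resolution when the noise reaches the output through fast dynamics.
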